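# Mahalanobis Concentration for Poisoned Samples via Pinned Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2024) explain the stealthiness of boundary sampling by a concentration theorem for the Mahalanobis distance from a poisoned sample to its target class. Their proof combines vector and matrix Bernstein inequalities with a perturbation analysis of the inverse covariance. We give a short proof that uses only the Cauchy–Schwarz inequality and Hoeffding's inequality for real variables. We express the distance through a least-squares problem over affine functions pinned to the value 1 at the poisoned sample, so that this sample contributes only a constant. The resulting bound is explicit, holds for every $n\ge3$, and covers all choices of the attacker simultaneously. We also determine exactly the ranges of deviations on which the original inequality is true.

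## 1 Introduction

A backdoor attacker adds a trigger to some training samples and gives them a target label. Many defenses respond by looking for outliers in the target class, so it matters how far a poisoned sample lies from that class.

He et al. (2024) study this distance in a planar model whose classes are uniform on discs of radius $r$. Their main result on stealthiness, Theorem 4.2, states that the squared sample Mahalanobis distance of a poisoned point $\tilde x$ concentrates exponentially around $4\|\tilde x\|^2/r^2$. The proof is long because the sample mean and covariance are both random, both depend on $\tilde x$, and the covariance has to be inverted. This leads to our question:

<p align="center"><i>Can the distance be controlled without estimating the inverse covariance?</i></p>

Two observations show that it can. First, if $d_M$ is the Mahalanobis distance, then $1/(1+d_M^2)$ is the smallest mean square of an affine function $f$ with $f(\tilde x)=1$. The poisoned sample contributes the same amount for every such $f$. Second, the contribution of the clean samples depends on only five scalar averages. Together these give one deterministic inequality, and Hoeffding's inequality finishes the proof.

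The complete argument is in Appendix A.1. As a supplement, we also shorten the proof of the other probabilistic theorem of He et al., which concerns finite-sample margins.

## 2 Related works

### 2.1 Outlier scores and backdoor attacks

Latent-space outlier detection underlies defenses such as those of Tran et al. (2018) and Hayase et al. (2021). He et al. (2024) propose poisoning samples near the decision boundary in order to evade them. The model and the two theorems that we reprove are theirs, and we know of no later proof of either theorem.

### 2.2 Christoffel functions and least squares

The quantity $1/(1+d_M^2)$ is the Mahalanobis depth (Liu & Singh, 1993). It is also the Christoffel function of degree one, whose least-squares description is classical. Beckermann et al. (2018) discuss this connection in their Section 2.4, and the effect of added point masses, itself an old subject, in their Section 4.

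The work closest to ours in method is Vu et al. (2019, Section 3.4). For an i.i.d. sample, they bound the relative error of the empirical Christoffel function by the operator norm of a random matrix and deduce a concentration result. Cohen et al. (2013) use matrix concentration to compare empirical and population mean squares on a finite-dimensional function space. We take the use of relative errors and the comparison of mean squares from these works. Our contribution is to apply these ideas at the poisoned point and to reduce the whole proof to scalar estimates. No result of these papers is assumed.

## 3 Definition and Notation

This section fixes the model and the statement to be proved.

### 3.1 Threat model

Let $C_1,C_2\subset\mathbb R^2$ be closed discs of radius $r$, centered at $\mu_1$ and $\mu_2=0$. Each class consists of $n$ independent uniform samples from its disc, and those from $C_2$ are denoted $x_1,\dots,x_n$. The attacker chooses $x\in C_1$ and a trigger $a$ of norm $\epsilon$, and adds $\tilde x=x+a$ to the second class. Thus $\|\tilde x\|\le\|\mu_1\|+r+\epsilon$.

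Put $x_0=\tilde x$. With the normalization of He et al., the poisoned class $\tilde C_2$ has mean and covariance
$$
\tilde\mu_2=\frac1{n+1}\sum_{i=0}^n x_i,\qquad
\tilde S_2=\frac1{n+1}\sum_{i=0}^n(x_i-\tilde\mu_2)(x_i-\tilde\mu_2)^T,
$$
and
$$
d_M^2(\tilde x,\tilde C_2)=(\tilde x-\tilde\mu_2)^T\tilde S_2^{-1}(\tilde x-\tilde\mu_2).
$$
For $n\ge3$ the clean samples are almost surely not collinear, and then $\tilde S_2$ is positive definite for every $\tilde x$. We work on this event throughout.

### 3.2 The target inequality

Theorem 4.2 of He et al. asserts that there are positive constants $c_1,c_2,n_0$ such that
$$
P\left(\left|d_M^2(\tilde x,\tilde C_2)-\frac{4\|\tilde x\|^2}{r^2}\right|\ge t\right)\le c_1e^{-c_2t^2n}\qquad(n\ge n_0). \tag{1}
$$
Their statement does not specify the range of $t$, and the last step of their proof takes $t$ small and $tn$ large. They also assume $(\mu_2-\mu_1)^T\tilde x\ge0$, which we will not need.

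The only probabilistic result we cite is the inequality of Hoeffding (1963). If $Z_1,\dots,Z_n$ are i.i.d. with values in an interval of length $\ell$, then
$$
P\left(\left|\frac1n\sum_{i=1}^nZ_i-\mathbb EZ_1\right|\ge s\right)\le2e^{-2ns^2/\ell^2}\qquad(s\ge0). \tag{2}
$$

## 4 Method

We first identify the steps that make the existing arguments long, then introduce the identity that replaces them, and finally state the results.

### 4.1 Revisit the existing arguments

**Estimating each factor.** He et al. control $\tilde\mu_2$ by a vector Bernstein inequality. They split $\tilde S_2$ into five terms and apply a matrix Bernstein inequality to the leading one. They then pass to $\tilde S_2^{-1}$, expand the quadratic form, and merge the resulting tail bounds. The poisoned sample produces error terms that must be carried through these stages.

**General-purpose alternatives.** One could start from the theorem of Vu et al., but this imports a random-matrix estimate and still leaves the poisoned sample to be handled. One could also treat $d_M^2$ as a smooth function of sample moments, as in the delta method. That requires a neighborhood in which the covariance stays away from singularity, a derivative bound there, and a separate step for deviations too large for that neighborhood. The argument below needs no matrix estimate and no localization.

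### 4.2 Pinned least squares

Let $\mathcal A_z$ be the set of affine functions $f:\mathbb R^2\to\mathbb R$ that are *pinned* at $z$, meaning $f(z)=1$.

**Lemma 4.1 (Least-squares form of the distance; classical).** *If a random vector $Y$ has mean $m$ and positive definite covariance $S$, then*
$$
\min_{f\in\mathcal A_z}\mathbb Ef(Y)^2=\frac1{1+(z-m)^TS^{-1}(z-m)}.
$$

The proof, in Appendix A.1, is one application of Cauchy–Schwarz. To use the lemma, write
$$
K=1+\frac{4\|\tilde x\|^2}{r^2},\qquad Q=1+d_M^2(\tilde x,\tilde C_2),
$$
so that the deviation in (1) is $|Q-K|$. A uniform point $X$ of $C_2$ has mean $0$ and covariance $(r^2/4)I$, by rotational symmetry and $\mathbb E\|X\|^2=r^2/2$. Apply the lemma first to $X$ and then to the uniform distribution on $x_0,\dots,x_n$:
$$
\frac1K=\min_{f\in\mathcal A_{\tilde x}}\mathbb Ef(X)^2,\qquad
\frac{n+1}Q=1+\min_{f\in\mathcal A_{\tilde x}}\sum_{i=1}^nf(x_i)^2. \tag{3}
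$$
The summand $1=f(x_0)^2$ accounts for the entire effect of the poisoned sample on the mean and covariance. It remains to compare two minima over the same set.

### 4.3 Theoretical results

We address two questions: **(Q1)** How closely does the distance concentrate? **(Q2)** For which $t$ can (1) hold? The following theorem answers (Q1).

**Theorem 4.2 (Mahalanobis distance).** *Let $R>0$ and $B=4R^2/r^2$. For every $n\ge3$ and $t>0$,*
$$
P\left(\max_{\|\tilde x\|\le R}\left|d_M^2(\tilde x,\tilde C_2)-\frac{4\|\tilde x\|^2}{r^2}\right|\ge t\right)
\le10\,e^{B/36}\exp\left(-\frac{nt^2}{72(1+B+t)^2}\right). \tag{4}
$$
*In particular, for any $T>0$, inequality (1) holds for all $0<t\le T$ and $\|\tilde x\|\le R$, with*
$$
n_0=3,\qquad c_1=10e^{B/36},\qquad c_2=\frac1{72(1+B+T)^2}.
$$

The proof is in Appendix A.1. The two objectives in (3), once normalized, have a small relative difference for all $f$ at once, and hence so do their minima.

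**Remark 4.3 (Adaptive attackers).** The choice $R=\|\mu_1\|+r+\epsilon$ covers every attack in Section 3.1. Since the maximum is inside the probability, (4) also applies when the sample and trigger are chosen after seeing the training data. This is the situation in boundary sampling.

We turn to (Q2).

**Proposition 4.4 (Large deviations).** *Fix any $\tilde x$ and any $t>0$. For $n\ge2(K+t)$,*
$$
P\left(d_M^2(\tilde x,\tilde C_2)-\frac{4\|\tilde x\|^2}{r^2}\ge t\right)\ge\bigl(8(K+t)\bigr)^{-n}.
$$

The proof, in Appendix A.2, substitutes one test function into (3). Taking $n$-th roots and letting $n\to\infty$ shows that (1) forces
$$
c_2\le t^{-2}\log\bigl(8(K+t)\bigr),
$$
even if $c_1$ and $n_0$ may depend on $t$. Therefore (1) holds with a single $c_2>0$ on a set of thresholds if and only if that set is bounded. Theorem 4.2 thus covers every range of $t$ on which the original statement is true.

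Finally, we recover Theorem 4.5 of He et al. with an error of order $\delta_n$ in place of $\sqrt{\delta_n}$. The margin of a line to a set is the distance between them.

**Theorem 4.5 (Finite-sample margins).** *Suppose $C_1$ and $C_2$ are disjoint. Fix $L>0$, and for $n\ge3$ put $\delta_n=(\log n)/\sqrt n$ and $M=1+2\lceil L/\delta_n\rceil$. If $\delta_n\le\min(r,L)$, then with probability at least*
$$
1-2M\left(1-\frac{\log^2n}{5Lrn}\right)^n
$$
*the following holds. For every line separating $C_1$ from $C_2$ and for $k=1,2$, the margin to the samples of class $k$ is within $(1+\pi r/L)\delta_n$ of the margin to $C_k$.*

Taking $L=d_{1,f}-d_{1,\min}$ in the notation of He et al. gives exactly their probability, with their constant $c$ equal to $\pi r/(5L)$. The proof, in Appendix A.2, keeps their idea of finding a sample in each of several boundary regions, but uses congruent regions.

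## 5 Conclusion

Pinning an affine function at the poisoned sample turns the Mahalanobis concentration theorem of He et al. into a comparison of two least-squares problems. Five scalar averages control this comparison. The proof gives explicit constants and remains valid when the attacker's choice depends on the data.

## A Appendix

### A.1 Proof of the main theorem

**Proof of Lemma 4.1.** Put $D=(z-m)^TS^{-1}(z-m)$ and write $f(y)=b+w^T(y-m)$, so that $\mathbb Ef(Y)^2=b^2+w^TSw$. For $f\in\mathcal A_z$, Cauchy–Schwarz gives
$$
1=\bigl(b+w^T(z-m)\bigr)^2\le(b^2+w^TSw)(1+D).
$$
The choice $b=1/(1+D)$, $w=bS^{-1}(z-m)$ satisfies $f(z)=1$ and gives equality. $\square$

**Proof of Theorem 4.2.** Rescaling the plane changes none of $Q,K,B$, so assume $r=2$. Then $X$ has mean $0$ and covariance $I$.

Let $(u,v)$ be the coordinates in the plane. On $C_2$, each of the five monomials $u,v,u^2,v^2,uv$ takes values in an interval of length $4$. Let $\eta$ be the largest absolute difference between the average of one of them over $x_1,\dots,x_n$ and its expectation. By (2) and a union bound,
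$$
P(3\eta\ge s)\le10e^{-ns^2/72}\qquad(s\ge0). \tag{5}
$$

For any $f=b_0+b_1u+b_2v$ we have $\mathbb Ef(X)^2=b_0^2+b_1^2+b_2^2$. Expanding $f^2$ therefore gives
$$
\left|\frac1n\sum_{i=1}^nf(x_i)^2-\mathbb Ef(X)^2\right|
\le\eta\,(|b_0|+|b_1|+|b_2|)^2\le3\eta\,\mathbb Ef(X)^2.
$$
Minimizing over $\mathcal A_{\tilde x}$ and using (3), we obtain
$$
(1-3\eta)\frac nK\le\frac{n+1}Q-1\le(1+3\eta)\frac nK.
$$
(If $3\eta>1$, the left inequality holds because the middle term is nonnegative.) Multiplying by $K/(n+1)$ and rearranging gives $\bigl|\frac KQ-1-\frac{K-1}{n+1}\bigr|\le3\eta$. Since $0\le K-1\le B$,
$$
\frac{|Q-K|}Q\le3\eta+\frac Bn\qquad\text{for all }\|\tilde x\|\le R. \tag{6}
$$

Now suppose that $|Q-K|\ge t$ for some such $\tilde x$. As $Q\le1+B+|Q-K|$, the left side of (6) is at least $\tau:=t/(1+B+t)$. Hence $3\eta\ge s:=\max(\tau-B/n,\,0)$. Since $\tau\le1$,
$$
s^2\ge\tau^2-\frac{2\tau B}n\ge\tau^2-\frac{2B}n.
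$$
By (5), the probability of this event is at most $10e^{B/36}e^{-n\tau^2/72}$, which is (4). $\square$

### A.2 Proofs of the supplementary results

**Proof of Proposition 4.4.** Again assume $r=2$. Choose a unit vector $p$ with $p^T\tilde x\le0$, so that $\|\tilde x-p\|\ge1$. The function
$$
f(y)=\frac{(y-p)^T(\tilde x-p)}{\|\tilde x-p\|^2}
$$
belongs to $\mathcal A_{\tilde x}$ and satisfies $|f(y)|\le\|y-p\|$.

Let $h=(2(K+t))^{-1/2}$, so that $h<1$ and $nh^2\ge1$. The disc of radius $h$ around $p$ lies in $C_2$. It contains all of $x_1,\dots,x_n$ with probability $(h^2/4)^n=(8(K+t))^{-n}$. On this event, (3) gives
$$
\frac{n+1}Q\le1+nh^2\le2nh^2=\frac n{K+t},
$$
and so $Q-K>t$. $\square$

**Proof of Theorem 4.5.** Write $\delta=\delta_n$, and note that $2L/\delta\le M\le5L/\delta$. Cut each of the two annuli $r-\delta\le\|y-\mu_k\|\le r$ into $M$ congruent sectors. A sample of class $k$ falls in a given sector of its annulus with probability
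$$
\frac{2r\delta-\delta^2}{r^2M}\ge\frac{\delta}{rM}\ge\frac{\delta^2}{5Lr}.
$$
By a union bound, all $2M$ sectors contain a sample with at least the stated probability.

On this event, every point of the circle $\partial C_k$ is within $\delta+2\pi r/M\le(1+\pi r/L)\delta$ of a sample of class $k$. The point of $C_k$ nearest to a separating line lies on this circle, and the distance to a line is $1$-Lipschitz. Thus the sample margin exceeds the population margin by at most $(1+\pi r/L)\delta$. It cannot be smaller than the population margin, because the samples lie in $C_k$. $\square$
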